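# Converse Duality at Degenerate Points for Programming Problems with a Norm in the Objective

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the problem

(P) minimize $f(x)+\|r(x)\|$ subject to $g(x)\geqslant 0$,

in which $f$, $r$, $g$ are locally Lipschitz maps from $R^n$ into $R$, $R^m$, $R^t$, and $\|\cdot\|$ is any norm on $R^m$. We ask when a solution $(y,v,\lambda)$ of the Wolfe dual satisfies the Kuhn–Tucker conditions for (P). The main theorem of Watson [14, Theorem 7] states that it does, and that $y$ then solves (P), provided that $f$ is convex, $g$ is concave, $r$ is affine, the dual satisfies a constraint qualification, and the Lagrangian $\ell=f+v^Tr-\lambda^Tg$ has a nonsingular Hessian at $y$.

We replace these hypotheses by a topological one. *A strict local solution of the dual satisfies the Kuhn–Tucker conditions for (P) unless a local homeomorphism carries the sets $\{\ell<\ell(y)\}$ and $\{\ell>\ell(y)\}$ onto the two sides of a hyperplane.* No differentiability, convexity or constraint qualification is needed for this, and under Watson's convexity assumptions, or weaker ones, $y$ solves (P) (Theorem 2). Thus only one topological type of Lagrangian is excluded, and for that type there is a counterexample. The result follows from an inequality which bounds the Kuhn–Tucker residual by the rate of ascent of the dual (Theorem 1). For convex Lagrangians, and for analytic ones whose Hessian has rank at least $n-1$, our hypotheses are also necessary for each individual Lagrangian (Theorem 3).

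Converse theorems for the dual of Wolfe [15] go back to Hanson [5], Huard [6] and Mangasarian; see [10, Chapters 8 and 10]. Craven and Mond [2] avoid a constraint qualification by using the Fritz John conditions, and Fujiwara, Han and Mangasarian [3] treat local solutions of nonconvex problems. Both papers retain a nonsingular Hessian. Subgradient duals are studied by Schechter [13] and Jeyakumar [7]. For convex problems it is standard that a unique minimizer of the Lagrangian at an optimal multiplier solves the primal (see Geoffrion [4]), and we claim no novelty for that case. The earlier conditions on $\ell$ known to us all require a nonsingular Hessian or a minimum at $y$, whereas ours also covers degenerate and nonsmooth saddle points. Conditions which involve more than $\ell$, such as the prior existence of a primal solution or differentiable solvability of the dual constraints [10], are of a different kind and are not considered here.

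We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|^*$ for the norm dual to $\|\cdot\|$. The generalized gradient of a locally Lipschitz function $h$ is denoted by $\partial h$. The following properties will be used (Clarke [1, Chapter 2]). The set $\partial h(x)$ is nonempty, compact, convex and upper semicontinuous in $x$. It reduces to the gradient if $h$ is $C^1$, and to the usual subdifferential if $h$ is convex. Also $\partial(\alpha h)=\alpha\,\partial h$ and $\partial(h_1+h_2)\subset\partial h_1+\partial h_2$. Finally, along a $C^1$ curve $x(\tau)$ we have, for almost every $\tau$,

$$\frac{d}{d\tau}h(x(\tau))=\xi^Tx'(\tau)\qquad\text{for some }\xi\in\partial h(x(\tau)).\tag{1.1}$$

Put $F=(r,-g)$ and

$$C=\{(v,\lambda):\|v\|^*\leqslant1,\ \lambda\geqslant0\},$$

$$L(x,w)=f(x)+w^TF(x),\qquad Z(x,w)=\partial f(x)+\sum_{i=1}^{m+t}w_i\,\partial F_i(x).$$

The dual problem is

(D) maximize $L(x,w)$ subject to $0\in Z(x,w)$, $w\in C$.

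Under the assumptions of [14, Theorem 7], this is the problem called (DL) there. A feasible point $(y,u)$ of (D), with $u=(v,\lambda)$, is a *Kuhn–Tucker pair* if

$$g(y)\geqslant0,\qquad\lambda^Tg(y)=0,\qquad v^Tr(y)=\|r(y)\|.\tag{1.2}$$

These conditions say exactly that $F(y)$ lies in the normal cone

$$N(u)=\{z:z^T(w-u)\leqslant0\ \text{ for all }w\in C\}.$$

We also need a consequence of the gradient inequality of Łojasiewicz [9]. If $h$ is real analytic near $y$ and $\varepsilon>0$, then in some neighborhood of $y$

$$|h(x)-h(y)|\leqslant\varepsilon|\nabla h(x)|.\tag{1.3}$$

## 2. Functions of Linear Type

By a *chart at $y$* we mean a homeomorphism $\Phi=(\Phi_1,\dots,\Phi_n)$ of an open neighborhood of $y$ onto an open subset of $R^n$, with $\Phi(y)=0$. A continuous function $h$ is *of linear type at $y$* if there is a chart at $y$ such that

$$\operatorname{sgn}(h(x)-h(y))=\operatorname{sgn}\Phi_1(x)$$

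throughout its domain.

The purpose of this section is to prove Lemma 3, which gives a sufficient condition for linear type. Constructing homeomorphisms by moving along a gradient-like field is a familiar device in singularity theory. In particular, for polynomial data Lemma 3 is closely related to the theorem of King [8] on the topological triviality of families whose critical points do not coalesce. Here the functions are only Lipschitz, and stationary points may accumulate at $y$, so we give a direct argument.

**Lemma 1.** *Let $\Omega$ be an open ball with center $y$, and let $X$ be a smooth vector field on $\Omega\setminus\{y\}$ with $|X|\leqslant1$. Let $a$, $b$ be continuous on $\Omega$, vanish at $y$, and increase strictly along every trajectory of $X$. Then there is a homeomorphism $\Theta$ between open neighborhoods of $y$ such that $\Theta(y)=y$ and $b\circ\Theta=a$.*

*Proof.* Take $y=0$, and let $R_0$ be the radius of $\Omega$. Denote the local flow by $\varphi_\tau$. Trajectories are understood to be maximal in $\Omega\setminus\{0\}$. We begin with two observations.

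(A) *For $0<\varepsilon<R_0$ there is $\delta(\varepsilon)>0$ such that $b$ varies by at least $\delta(\varepsilon)$ on any arc of a trajectory which meets both $\{|x|\leqslant\varepsilon/2\}$ and $\{|x|\geqslant\varepsilon\}$.*

Indeed, if $|z|=3\varepsilon/4$, then $\varphi_\tau(z)$ is defined for $|\tau|\leqslant\varepsilon/4$, because $|X|\leqslant1$. For the same reason, any arc as in (A) contains one of these segments. We may therefore take

$$\delta(\varepsilon)=\min_{|z|=3\varepsilon/4}\big[b(\varphi_{\varepsilon/4}(z))-b(\varphi_{-\varepsilon/4}(z))\big]>0.$$

(B) *Along a forward or backward half-trajectory contained in $\{|x|\leqslant R_0/2\}$, both $a$ and $b$ tend to zero.*

By monotonicity, it suffices to show that $0$ is a limit point of the half-trajectory. If it is not, the half-trajectory lies in a compact set $K\subset\Omega\setminus\{0\}$ and so has infinite duration. For a small fixed $\tau>0$, the functions $|a\circ\varphi_{\pm\tau}-a|$ are defined on $K$ and have positive minima there. This makes $a$ unbounded on $K$, which is impossible.

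Now let

$$V=\{x:|x|<R_0/4,\ |a(x)-b(x)|<\delta(R_0/2)\}.$$

We claim that for $x\in V\setminus\{0\}$ the function $b$ takes the value $a(x)$ on the trajectory through $x$. Suppose that $b(x)<a(x)$, and follow the trajectory forward. If it reaches the sphere of radius $R_0/2$, then $b>a(x)$ there, by (A). If it does not, then (B) shows that $a(x)<0$ and that $b$ tends to zero. In both cases $b$ passes through the value $a(x)$. When $b(x)>a(x)$ we argue backward in the same way, and the claim follows.

The point so obtained is unique. Call it $\Theta(x)$, and put $\Theta(0)=0$. If $\Theta(x)=\Theta(x')\neq0$, then $x$ and $x'$ lie on one trajectory and $a(x)=a(x')$, so $x=x'$. As $\Theta$ vanishes only at $0$, it is injective.

Let $x\ne0$ and $\Theta(x)=\varphi_T(x)$. For each small $\eta>0$, the inequalities

$$b(\varphi_{T-\eta}(x'))<a(x')<b(\varphi_{T+\eta}(x'))$$

hold at $x'=x$, and hence for $x'$ near $x$. This proves continuity at $x$. Next, if $x\in V$, $|x|<\varepsilon/2$ and $|a(x)-b(x)|<\delta(\varepsilon)$, then (A) gives $|\Theta(x)|<\varepsilon$. This proves continuity at $0$. By invariance of domain, $\Theta$ is a homeomorphism of $V$ onto an open set. Q.E.D.

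**Lemma 2.** *If $q$ is Lipschitz near $y$ and $0\notin\partial q(y)$, then $q-q(y)$ is the first component of a chart at $y$.*

*Proof.* By separation and upper semicontinuity, there is a unit vector $e$ with $\eta^Te>0$ for all $\eta\in\partial q(x)$ and all $x$ in an open ball about $y$. By (1.1), $q$ increases strictly in the direction $e$ within this ball. Let $\pi$ be the orthogonal projection onto $e^\perp\cong R^{n-1}$. The map $x\mapsto(q(x)-q(y),\pi(x-y))$ is continuous and injective on the ball, and invariance of domain applies. Q.E.D.

**Lemma 3.** *Let $p$, $q$ be Lipschitz near $y$, with $p(y)=0<q(y)$. Suppose that for all $x$ in a neighborhood of $y$ and all $s\in[0,1]$,*

$$0\in(1-s)\,\partial p(x)+s\,\partial q(x)\quad\Longrightarrow\quad(1-s)p(x)+sq(x)\leqslant0,\tag{2.1}$$

$$0\in\partial p(x)\ \text{ and }\ p(x)=0\quad\Longrightarrow\quad x=y.\tag{2.2}$$

*Then $p$ is of linear type at $y$.*

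*Proof.* Choose an open ball $\Omega$ about $y$ on which the hypotheses hold and $q>0$. On $\Omega$ define

$$\theta=\frac{|p|-p}{q},\qquad T(x)=\partial p(x)+\theta(x)\,\partial q(x).$$

The function $\theta$ is continuous and nonnegative. Hence $T$ is upper semicontinuous, with compact convex values. We first show that

$$0\notin\operatorname{conv}\big(T(x)\cup\partial q(x)\big),\qquad x\in\Omega\setminus\{y\}.\tag{2.3}$$

If $0$ belongs to this convex hull, then for some $\mu\in[0,1]$

$$0\in\alpha\,\partial p(x)+\beta\,\partial q(x),\qquad\alpha=1-\mu,\quad\beta=(1-\mu)\theta(x)+\mu.$$

Since $\alpha+\beta\geqslant1$, we can apply (2.1) with $s=\beta/(\alpha+\beta)$, obtaining

$$0\geqslant\alpha p(x)+\beta q(x)=(1-\mu)|p(x)|+\mu q(x).$$

Therefore $\mu=0$ and $p(x)=0$. It follows that $\beta=0$ and $0\in\partial p(x)$, and (2.2) gives $x=y$. This proves (2.3).

Each $x\in\Omega\setminus\{y\}$ thus admits a unit vector having positive inner product with every element of $T(x)\cup\partial q(x)$. By upper semicontinuity the same vector serves in a neighborhood of $x$. A smooth partition of unity now yields a smooth field $X$ on $\Omega\setminus\{y\}$ with $|X|\leqslant1$ and

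$$\zeta^TX(x)>0\qquad\text{for all }\zeta\in T(x)\cup\partial q(x).\tag{2.4}$$

Define locally Lipschitz functions on $\Omega$ by

$$a=\max(p,0)+\frac{\min(p,0)}{q^2},\qquad b=q-q(y).$$

Let a prime denote differentiation along a fixed trajectory of $X$. By (1.1) and (2.4), at almost all times

$$q'>0,\qquad p'+\theta q'>0.\tag{2.5}$$

In particular $b$ is strictly increasing. On the set of times at which $p=0$ we have $\theta=0$, and $p'=0$ almost everywhere. By (2.5) this set has measure zero. Where $p>0$ we have $a'=p'>0$ almost everywhere, and where $p<0$ we have

$$a'=\frac{p'-2pq'/q}{q^2}=\frac{p'+\theta q'}{q^2}>0$$

almost everywhere. Thus $a$ is strictly increasing too, and Lemma 1 gives $a=b\circ\Theta$.

Taking $s=1$ and $x=y$ in (2.1) shows that $0\notin\partial q(y)$. By Lemma 2, $b=\Phi_1$ for a chart $\Phi$ at $y$. Near $y$, then, $a$ is the first component of the chart $\Phi\circ\Theta$. Since $a$ and $p$ have the same sign, the lemma follows. Q.E.D.

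In applications one needs to know that a function is not of linear type. The next lemma collects some tests for this.

**Lemma 4.** *A continuous function $h$ is not of linear type at $y$ if any one of the following holds.*

(a) *$h$ has a local minimum or a local maximum at $y$.*

(b) *No neighborhood of $y$ in $\{h=h(y)\}$ is homeomorphic to $R^{n-1}$.*

(c) *One of the critical groups $H_k(E,E\setminus\{y\})$ is nonzero, where $E=\{h\leqslant h(y)\}$ and $H_k$ denotes singular homology.*

(d) *$h$ is $C^2$ near $y$, and $y$ is an isolated zero of $\nabla h$ with nonzero Brouwer index.*

(e) *For some even $d\geqslant2$, $h$ is $C^d$ near $y$ and $h(y+z)=h(y)+H(z)+o(|z|^d)$, where $H$ is a form of degree $d$ with $\nabla H(z)\ne0$ for $z\ne0$.*

*Proof.* Let $h$ be of linear type. Then $h-h(y)$ takes both signs in every neighborhood of $y$, and the level set is locally homeomorphic to a hyperplane. This excludes (a) and (b). By excision, the critical groups are the local homology groups of a closed half-space at a boundary point. These vanish, which excludes (c).

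The index in (d) equals $\sum_k(-1)^k\operatorname{rank}H_k(E,E\setminus\{y\})$ (Mawhin and Willem [11, Chapter 8]), so (d) implies (c). In case (e) we have $\nabla h(y+z)=\nabla H(z)+o(|z|^{d-1})$. Hence $y$ is an isolated zero of $\nabla h$, with the same index as the odd map $\nabla H$. This index is odd by Borsuk's theorem, so (e) implies (d). Q.E.D.

*Remark.* A nonsingular Hessian at a stationary point is the case $d=2$ of (e).

## 3. Duality Theory

Let $(y,u)$ be feasible for (D), and write $\ell=L(\cdot,u)$. Our hypotheses concern only the behavior of $\ell$ near $y$:

(H1) $y$ is not an accumulation point of the set $\{x:0\in\partial\ell(x),\ \ell(x)=\ell(y)\}$;

(H2) $\ell$ is not of linear type at $y$.

If $x$ belongs to the set in (H1), then $(x,u)$ is feasible for (D) and has the same value as $(y,u)$. So (H1) holds at every strict local solution of (D). Both hypotheses hold if $\ell$ has a strict local extremum at $y$, or satisfies (d) or (e) of Lemma 4.

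We measure the failure of (1.2) by the *residual*

$$\rho(y,u)=\min\{|F(y)-z|:z\in N(u)\}.$$

The *rate of ascent* $\sigma(y,u)$ is the infimum of the numbers $\kappa\geqslant0$ such that

$$L(x,w)\leqslant L(y,u)+\kappa|w-u|\tag{3.1}$$

for all feasible $(x,w)$ in some neighborhood of $(y,u)$. It is $+\infty$ if there is no such $\kappa$, and it is zero at a local solution of (D).

**Theorem 1.** *Let $(y,u)$ be feasible for* (D) *and satisfy* (H1) *and* (H2). *Then*

$$\rho(y,u)\leqslant\sigma(y,u).$$

*If in addition $f$, $r$, $g$ are real analytic near $y$, equality holds.*

*Proof.* Write $\rho$, $\sigma$ for the two quantities, and let $c=\ell(y)$. Decompose $F(y)=z+e$, where $z$ is the Euclidean projection of $F(y)$ on $N(u)$. Then $|e|=\rho$ and $e^Tz=0$. Also $e$ lies in the polar cone of $N(u)$, which is the closure of the cone generated by $C-u$.

Suppose that (3.1) holds near $(y,u)$ with some $\kappa$, $0\leqslant\kappa<\rho$. Since $e^TF(y)=\rho|e|>\kappa|e|$, there is $w\in C$ with

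$$(w-u)^TF(y)>\kappa|w-u|.\tag{3.2}$$

This inequality is preserved when $w$ is moved towards $u$ along the segment joining them. Writing $w^s=(1-s)u+sw$, we may therefore assume that $u_iw_i\geqslant0$ for every $i$, and that (3.1) holds at each feasible point $(x,w^s)$ with $0\leqslant s\leqslant1$ and $x$ in a fixed neighborhood of $y$.

Put

$$p=\ell-c,\qquad q=L(\cdot,w)-c-\kappa|w-u|.$$

Then $p(y)=0$, and $q(y)>0$ by (3.2). For a convex set $K$ we have $\alpha K+\beta K=(\alpha+\beta)K$ whenever $\alpha\beta\geqslant0$. Consequently

$$(1-s)\,\partial p(x)+s\,\partial q(x)\subset(1-s)Z(x,u)+sZ(x,w)=Z(x,w^s).$$

If the set on the left contains $0$, then $(x,w^s)$ is feasible. For $x$ near $y$, (3.1) then gives

$$(1-s)p(x)+sq(x)=L(x,w^s)-c-\kappa|w^s-u|\leqslant0.$$

Thus (2.1) holds, while (2.2) follows from (H1). By Lemma 3, $\ell$ is of linear type at $y$, contrary to (H2). Hence $\rho\leqslant\sigma$.

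Now let the data be analytic near $y$. At feasible points $(x,w)$ near $(y,u)$ we have

$$|\nabla\ell(x)|=\Big|\sum_i(w_i-u_i)\nabla F_i(x)\Big|\leqslant B|w-u|$$

for a constant $B$. Also $(w-u)^TF(y)\leqslant(w-u)^Te\leqslant\rho|w-u|$. Given $\varepsilon>0$, we find from (1.3) that, in a sufficiently small neighborhood,

$$L(x,w)-c=\ell(x)-c+(w-u)^TF(x)\leqslant\big(\varepsilon B+|F(x)-F(y)|+\rho\big)|w-u|.$$

It follows that $\sigma\leqslant\rho$. Q.E.D.

The converse duality theorem is now a short step.

**Theorem 2.** *Let $f$, $r$, $g$ be locally Lipschitz, and let $(y,u)$ be a local solution of* (D) *which is strict, or more generally satisfies* (H1). *If $\ell$ is not of linear type at $y$, then $(y,u)$ is a Kuhn–Tucker pair. In particular, $y$ is feasible for* (P), *and the objective function $J=f+\|r\|$ satisfies $J(y)=L(y,u)$. Under the same hypotheses:*

(a) *If $y$ is a local (respectively global) minimizer of $\ell$, then $y$ is a local (respectively global) solution of* (P).

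(b) *If $f$, $r$, $g$ are $C^1$, the feasible set of* (P) *is convex, and $J$ is convex, then $y$ is a global solution of* (P). *In place of convexity of $J$, it suffices that $J'(y;x-y)\geqslant0$ imply $J(x)\geqslant J(y)$ for feasible $x$, where $J'$ is the directional derivative.*

*Proof.* Since $\sigma(y,u)=0$, Theorem 1 gives $\rho(y,u)=0$. This is (1.2), and it implies $J(y)=\ell(y)$. For every $x$ feasible for (P) we have $J(x)\geqslant\ell(x)$, because $u\in C$. Hence

$$J(x)-J(y)\geqslant\ell(x)-\ell(y),\tag{3.3}$$

and (a) follows. In case (b), we have $\nabla\ell(y)=0$, and (3.3) holds along the segment from $y$ to any feasible $x$. Therefore $J'(y;x-y)\geqslant0$, and so $J(x)\geqslant J(y)$. Q.E.D.

*Remarks.* (1) Under the hypotheses of [14, Theorem 7], $\ell$ is convex and $y$ is an isolated zero of its gradient. Thus $y$ is the unique minimizer of $\ell$, and Theorem 2(a) recovers that theorem without its constraint qualification. Part (b) also covers the convex problems (PC) of [14] with nonlinear $r$ of class $C^1$, for which $\ell$ need not be convex.

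(2) The proof of Theorem 1 uses only that $C$ is closed and convex. It therefore applies equally when the norm is replaced by a support function, or when equality or cone constraints are present.

(3) Some assumption such as (a) or (b) is needed to pass from the Kuhn–Tucker conditions to optimality. Take $f=x_1^4-x_2^4$ and $r=x_1$, with the absolute value as norm and no constraints. At dual feasible points $x_2=0$, $v=-4x_1^3$ and $L=-3x_1^4$. The origin is thus the unique dual solution. The Hessian vanishes there, but Theorem 2 applies by Lemma 4(e). The origin is a Kuhn–Tucker pair, although $x=0$ is not a local solution of (P).

## 4. Sharpness of the Conditions

We first show that the excluded type cannot be admitted.

**Example 1.** For any $n\geqslant1$, let $m=1$ and $t=0$, with the absolute value as norm, and put

$$\ell=x_1^3+x_2^2+\dots+x_n^2,\qquad r=1+x_1,\qquad f=\ell+r.$$

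Then $L=\ell+(1+v)(1+x_1)$, and the dual constraints are

$$3x_1^2+1+v=0,\qquad x_2=\dots=x_n=0,\qquad|v|\leqslant1.$$

The only feasible point is $y=0$, $v=-1$. It is therefore a strict global solution, and its Lagrangian is $\ell$. But (1.2) fails, and $y$ is not a local solution of (P), since $J=\ell+2(1+x_1)$ near $y$. The chart $(\ell,x_2,\dots,x_n)$ shows that $\ell$ is of linear type.

Any two functions of linear type have the same pattern of signs up to a local homeomorphism. Consequently, *among conditions depending only on the local topological type of the sign of $\ell-\ell(y)$,* (H2) *is the weakest under which every strict local solution of* (D) *is a Kuhn–Tucker pair.*

A nonzero index and nonzero critical groups are the classical conditions under which a critical point survives perturbation [11, Chapter 8]. The next two examples show that (H2) is strictly weaker than either.

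**Example 2.** Let $\ell=x_3(x_1^2+x_2^2-x_3^2)$ on $R^3$. The origin is the only stationary point, and the Hessian vanishes there. The index is zero, because $\nabla\ell$ is an even map and the dimension is odd. The set $\{\ell>0\}$ is the union of two disjoint nonempty open cones, so no neighborhood of the origin meets it in a connected set. Hence (H1) and (H2) hold.

**Example 3.** Mazur [12] constructed a compact contractible smooth 4-manifold whose boundary $\Sigma$ is connected but not simply connected, and whose double is $S^4$. Let $\psi$ be a smooth function on $S^4$ which has $0$ as a regular value, vanishes exactly on $\Sigma$, and takes opposite signs on the two halves. Put

$$\ell(x)=|x|^3\psi(x/|x|),\qquad\ell(0)=0.$$

This is a $C^2$ function on $R^5$ whose only stationary point is the origin. The sets $\{\ell\leqslant0\}$ and $\{\ell\geqslant0\}$ are contractible, and remain so when the origin is removed. All critical groups of $\ell$ and of $-\ell$ therefore vanish.

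The level set $\{\ell=0\}$ is the cone over $\Sigma$. If its vertex had a neighborhood homeomorphic to $R^4$, the inclusion of a small copy of $\Sigma$ in the punctured cone would factor through a simply connected set. This is impossible, since that inclusion is a homotopy equivalence. By Lemma 4(b), (H2) holds, as does (H1).

In two classes of functions the optimality statement can be made for each Lagrangian separately. We do not assert this outside these classes.

**Theorem 3.** *Let $\ell$ be locally Lipschitz on $R^n$, with $0\in\partial\ell(y)$. Suppose that $\ell$ is convex, or that $\ell$ is real analytic near $y$ and $\nabla^2\ell(y)$ has rank at least $n-1$. Then the following are equivalent.*

(1) *For every problem* (P), *every local solution $(y,u)$ of* (D) *with $L(\cdot,u)=\ell$ is a Kuhn–Tucker pair.*

(2) *$\ell$ satisfies* (H1) *and* (H2) *at $y$.*

*Proof.* Theorem 2 shows that (2) implies (1). We assume that (2) fails and construct a problem violating (1).

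Let $\ell$ be convex. Then $y$ minimizes $\ell$. A unique minimizer would satisfy (2), so there is another minimizer $z$. Take $f=\ell$ and $r(x)=x-z$, with any norm and no constraints. The point $(y,0)$ is feasible for (D). If $(x,v)$ is any feasible point, then $x$ minimizes the convex function $L(\cdot,v)$, and so

$$L(x,v)\leqslant L(z,v)=\ell(z)=L(y,0).$$

Thus $(y,0)$ solves (D). It violates (1.2), since $\|r(y)\|>0$.

Now let $\ell$ be analytic near $y$, and take $y=0$. By Lemma 4(e), the Hessian has rank exactly $n-1$. Choose orthogonal coordinates $x=(x',s)\in R^{n-1}\times R$ in which its $x'$ block is nonsingular. Near the origin, $\nabla_{x'}\ell=0$ is then equivalent to $x'=\gamma(s)$, with $\gamma$ analytic. Put

$$\chi(s)=\ell(\gamma(s),s)-\ell(0),$$

so that $\chi'(s)=(\partial\ell/\partial s)(\gamma(s),s)$.

Suppose that $\chi$ has a zero of finite even order at $0$. In the local coordinates $(\xi,s)$, where $\xi=\nabla_{x'}\ell$, the map $\nabla\ell$ takes the form $(\xi,k(\xi,s))$ with $k(0,s)=\chi'(s)$. The homotopy $(\xi,k(\tau\xi,s))$, $0\leqslant\tau\leqslant1$, has no zero in a small ball other than the origin. So the origin is an isolated zero of $\nabla\ell$. Its index is, up to sign, that of $(\xi,\chi'(s))$, namely $\pm1$. Lemma 4(d) then gives (2), contrary to assumption.

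Therefore $\chi$ either vanishes identically or has a zero of odd order. In both cases there is $\epsilon\in\{1,-1\}$ such that, for small $s$, we have $\epsilon\chi'(s)\geqslant0$, with equality only where $\chi(s)=0$. Take

$$r=1+\epsilon s,\qquad f=\ell+r,$$

with the absolute value as norm and no constraints. Then $L=\ell+(1+v)r$, and $(0,-1)$ is feasible for (D). At any nearby feasible point,

$$x'=\gamma(s),\qquad\epsilon\chi'(s)+(1+v)=0.$$

Both terms in the last equation are nonnegative. Hence $v=-1$ and $\chi(s)=0$, and the dual objective equals $\ell(0)$. Thus $(0,-1)$ is a local solution of (D) with Lagrangian $\ell$. It violates (1.2), since $v\,r(0)=-1$ while $|r(0)|=1$. Q.E.D.

*Remark.* The convex function $\ell=x_1^2$ on $R^2$ satisfies (H2) at the origin but not (H1). Theorem 3 therefore shows that (H1) cannot be omitted from Theorem 2.
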